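\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage[title]{appendix}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}
\title{Converting Chebyshev's Inequality into a Short Proof of the
Consistency of the Adaptive Robust Lower Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The \emph{Adaptive Robust Lower Bound} (ARLB) of \citet{PP2017} turns a
$p$-value and a sample size into approximate posterior odds $O_L$ for a null
hypothesis. Their main theorem says that it is large sample consistent for a
Normal mean. We prove this theorem in a few lines. Under the null, the law of
the $p$-value stays fixed while the sample size correction diverges. Under the
alternative, Chebyshev's inequality gives
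\[
O_L\le 2\sqrt{\frac{np}{\log n}}\le\frac{2\sigma}{|\bar X_n|\sqrt{\log n}}
\longrightarrow 0 .
\]
The proof needs no Mills' ratio, no estimate of quantiles and no formula for the
distribution of the $p$-value under the alternative. Since it rests on a single
moment, it extends to any fixed dimension, to non Normal data and to composite
null hypotheses. Short proofs of the other two theorems of that paper are included.
\end{abstract}

\section{The Trouble with a Fixed Scale of Evidence}

\begin{quote}
\textit{We do not need [the Bayes factor] with much accuracy.}

\hfill\citep{Jeffreys1961}
\end{quote}

A measure of evidence should settle on the true hypothesis as data accumulate.
A fixed function of the $p$-value cannot do so, because under the null a
continuous $p$-value has the same distribution at every sample size. The
following contributions are the closest to the present note.

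\begin{itemize}
\item \citet{Vovk1993} and \citet{SBB2001} obtained the lower bound $-ep\log p$
for the Bayes factor in favor of the null. It does not involve the sample size.
\item \citet{PP2014} proposed a significance level that decreases with the
amount of information.
\item \citet{PP2017} combined these two ideas into the ARLB. Their Theorem~2
states its large sample consistency for a Normal mean with known variance, and
they conjectured that consistency holds far beyond that case.
\item \citet{VPP2022} extended the calibration to conservative $p$-values and
refined it for linear models, illustrating consistency numerically.
\item \citet{Velidi2025} proved consistency for a related calibration, assuming
that $p$ is asymptotically uniform under the null and that
$-\sqrt n\,p\log p\to0$ in probability under the alternative. Their main text
examines the second assumption by simulation. For the one dimensional ARLB, that
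assumption already contains the half of the theorem that takes work.
\end{itemize}

\subsection{How much of the Normal distribution does consistency need?}

The argument of \citet{PP2017} has three ingredients: the lower bound
$-ep\log p\ge ep$ for $p<1/e$, an estimate of Normal quantiles derived from
Mills' ratio, and the distribution function of the $p$-value under the
alternative \citep{Hung1997}. One of its steps also needs repair. Under the
alternative the odds must be shown to be small, and a lower bound on
$-ep\log p$ cannot show this.

We use none of the three. As in \citet{Bahadur1960}, we control the $p$-value by
combining a null tail bound with a law of large numbers under the alternative.
That theory gives exponential decay of the $p$-value, from which consistency
could also be deduced. The observation made here is that the crude estimate
$p=O(1/n)$, which comes from the variance alone, is enough. The square root of
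$p$ cancels the factor $\sqrt n$ of the ARLB, and the factor $1/\sqrt{\log n}$
that is left over sends the odds to zero.

The new proof consists of Lemma~\ref{lem} and the proof of
Theorem~\ref{thm:main}. Theorem~\ref{thm:general} repeats it in a general setting.

\section{The Adaptive Robust Lower Bound and its Variants}

Let the alternative have $q\ge1$ more parameters than the null, and let $n^*>1$
be the effective sample size. In all our examples $n^*$ is the number $n$ of
observations. The Robust Lower Bound is
\[
B_L(p)=\begin{cases}-e\,p\log p,&0<p<1/e,\\ 1,&1/e\le p\le1.\end{cases}
\]
\citet{PP2017} write only the first formula. Everything before
Theorem~\ref{thm:general} holds, with the same proofs, if that formula is used
on the whole range of $p$.

Let $\chi^2_\alpha(q)$ be the upper $\alpha$ quantile of the chi-square
distribution with $q$ degrees of freedom. The sample size correction is
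\[
g_q(\alpha,n^*)=\frac{\Gamma(q/2)}{e}
\left[\frac{2n^*}{\chi^2_\alpha(q)+q\log n^*}\right]^{q/2}.
\]
It is designed to stabilize $B_L$ along the adaptive level of \citet{PP2014},
\[
\alpha_{n^*}(q)=C_\alpha\,
\frac{[\chi^2_\alpha(q)+q\log n^*]^{q/2-1}}{2^{q/2-1}\,(n^*)^{q/2}\,\Gamma(q/2)},
\]
where $C_\alpha>0$ is a constant.

\begin{theorem}\label{thm:stab}
For fixed $q$ and $\alpha\in(0,1)$,
$B_L(\alpha_{n^*}(q))\,g_q(\alpha,n^*)\to C_\alpha$ as $n^*\to\infty$.
\end{theorem}

The calculation is in Appendix~\ref{app}. This is Theorem~1 of \citet{PP2017},
whose limit of one corresponds to the normalization $C_\alpha=1$. It motivates
the ARLB and is not used below.

The ARLB for the odds and for the probability of the null are
\[
O_L(p,n^*)=B_L(p)\,G(p,n^*),\qquad P_L=\frac{O_L}{1+O_L},
\]
with $G(p,n^*)=g_q(p,n^*)$ and the convention $O_L(0,n^*)=0$. We treat three
variants of $G$ at the same time:
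\begin{itemize}
\item $G=(n^*/\log n^*)^{q/2}$, which appears in the original consistency proofs;
\item $G=\max\{1,g_q(p,n^*)\}$, which matches the original table for Hald's data;
\item $G=g_q(\alpha,n^*)$, with a fixed nominal level $\alpha$.
\end{itemize}
Two properties can be read off each of the four formulas:
\begin{align}
&O_L(u,n^*)\to\infty\quad\text{as }n^*\to\infty,
\quad\text{for every fixed }u\in(0,1),\label{eq:grow}\\
&G(p,n^*)\le K_q\,(n^*/\log n^*)^{q/2}.\label{eq:G}
\end{align}
For \eqref{eq:G}, drop the nonnegative quantile from the denominator of $g_q$ and
take $K_q=\max\{1,(2/q)^{q/2}\Gamma(q/2)/e\}$. In particular $K_1=1$, since
$\sqrt{2\pi}<e$.

\subsection{Examples}\label{sec:ex}

For each of the four testing problems of \citet{PP2017} we record a null moment
of the test statistic $T_n$ and its growth under the alternative. The main
theorem needs only the notation of the first example.

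\subsubsection{A Normal mean with known variance}\label{sec:z}

Let $X_1,X_2,\ldots$ be i.i.d.\ $N(\theta,\sigma^2)$. After a shift, the null is
$H_0:\theta=0$. With $Z_n=\sqrt n\,\bar X_n/\sigma$, the $p$-value is
\[
p_n=1-\Phi(Z_n)\ \text{ for }H_1:\theta>0,\qquad
p_n=2[1-\Phi(|Z_n|)]\ \text{ for }H_1:\theta\ne0 .
\]
These tests reject for large values of $T_n=Z_n|Z_n|$ and $T_n=Z_n^2$
respectively. Under the null $E|T_n|=1$, and under the alternative
$T_n/n\to\theta^2/\sigma^2>0$.

\subsubsection{A Normal mean with unknown variance}

Replace $Z_n$ by Student's statistic. Under the null
$E|T_n|=(n-1)/(n-3)\le3$ for $n\ge4$. Under the alternative, again
$T_n/n\to\theta^2/\sigma^2$.

\subsubsection{The rate of an exponential distribution}

For $H_0:\lambda=\lambda_0$, the likelihood ratio statistic is
$T_n=2n(Y-1-\log Y)\ge0$, where $Y=\lambda_0\bar X_n$. Under the null $EY=1$ and
$E(1/Y)=n/(n-1)$, so $-\log Y\le1/Y-1$ gives $ET_n\le2n/(n-1)\le4$ for $n\ge2$.
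Under the alternative $Y\to\lambda_0/\lambda\ne1$, and $T_n/n$ has a positive limit.

\subsubsection{Nested Normal linear models}\label{sec:lm}

For models of fixed dimensions $k-q$ and $k$, put $\nu=n-k$. The $F$ statistic is
$T_n=(A/q)/(R/\nu)$, where $A$ and $R$ are independent chi-square variables with
$q$ and $\nu$ degrees of freedom, $R$ is central and $A$ has noncentrality
$\Delta_n$. Under the null $\Delta_n=0$, and for $\nu\ge4q$,
\[
ET_n^q=\prod_{j=1}^q\frac{q+2j-2}{q}\cdot\frac{\nu}{\nu-2j}\le6^q .
\]
Under the alternative we make the usual design assumption
$\liminf\Delta_n/n>0$. Then $A/\Delta_n\to1$ and $R/\nu\to1$, so
$qT_n/\Delta_n\to1$, all in probability.

\section{Consistency, with and without Normality}

The two notions below are those of \citet{PP2017}, written in the odds scale.

\begin{definition}[Large Sample Consistency]
The ARLB is \emph{large sample consistent} if, in probability as $n\to\infty$,
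$O_L\to\infty$ under each distribution in the null and $O_L\to0$ under each
distribution in the alternative. Equivalently, $P_L\to1$ and $P_L\to0$ respectively.
\end{definition}

\begin{definition}[Large Likelihood Consistency]
Let $LR_{01}$ be the ratio of maximized likelihoods of the null model to the
larger model. The ARLB is \emph{large likelihood consistent} if, for a fixed
sample size, $O_L\to0$ as $LR_{01}\to0$.
\end{definition}

\begin{remark}
The models are nested, so $LR_{01}\le1$ and the opposite limit cannot occur.
\end{remark}

One inequality serves for both notions.

\begin{lemma}\label{lem}
For $0<p\le1$ we have $B_L(p)\le2\sqrt p$. Hence, by \eqref{eq:G},
\begin{equation}\label{eq:key}
O_L(p,n^*)\le2K_q\sqrt p\,\left(\frac{n^*}{\log n^*}\right)^{q/2}.
\end{equation}
\end{lemma}

\begin{proof}
Put $x=1/\sqrt p$ in the tangent line inequality $e\log x\le x$ and multiply by
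$2p$. This gives $-ep\log p\le2\sqrt p$. For $p\ge1/e$ we also have $1\le2\sqrt p$.
\end{proof}

The bound $2\sqrt p$ is implicit in \citet{Vovk1993} and \citet{SBB2001}. It is
the Bayes factor of the uniform density against the $\mathrm{Beta}(1/2,1)$
density, one of the Bayes factors of which $B_L(p)$ is the infimum.

\begin{theorem}[Theorem 2 of \citealp{PP2017}]\label{thm:main}
For the one sided and the two sided Normal tests of Section~\ref{sec:z}, the ARLB
with $q=1$ is large sample consistent.
\end{theorem}

\begin{proof}\leavevmode
\begin{enumerate}
\item \emph{The null is true.} Every $p_n$ has the law of one variable $U$,
uniform on $(0,1)$, so $O_L(p_n,n)$ has the law of $O_L(U,n)$. By
\eqref{eq:grow} the latter tends to infinity pointwise, and hence in probability.

\item \emph{The alternative is true.} Almost surely $\bar X_n\to\theta\ne0$, so
$Z_n$ eventually has the sign of $\theta$. From then on, for either test,
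Chebyshev's inequality for a standard Normal variable gives
$p_n\le2[1-\Phi(|Z_n|)]\le1/Z_n^2=\sigma^2/(n\bar X_n^2)$. By \eqref{eq:key},
\[
O_L(p_n,n)\le2\sqrt{\frac{np_n}{\log n}}
\le\frac{2\sigma}{|\bar X_n|\sqrt{\log n}}\longrightarrow0 .\qedhere
\]
\end{enumerate}
\end{proof}

\begin{remark}
Under the alternative the proof gives almost sure convergence, which is more
than the theorem asks. It does not give the true speed, which is exponential.
The theorem makes no claim about speed.
\end{remark}

For the second notion we follow the original argument, with Lemma~\ref{lem} in
place of L'H\^opital's rule.

\begin{theorem}[Theorem 3 of \citealp{PP2017}]\label{thm:lik}
Let $p$ be the upper tail probability of the observed $-2\log LR_{01}$ under a
fixed distribution on the real line, such as its null distribution or the
chi-square approximation to it. Then the ARLB is large likelihood consistent for
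every $q$.
\end{theorem}

\begin{proof}
If $LR_{01}\to0$ then $-2\log LR_{01}\to\infty$, so $p\to0$. As $n^*$ is fixed,
\eqref{eq:key} gives $O_L\to0$.
\end{proof}

We now leave the Normal model. Let $T_n$ be any real valued statistic for testing
a possibly composite null $\Theta_0$, and take the usual $p$-value
\[
p_n=\pi_n(T_n),\qquad \pi_n(t)=\sup_{\theta\in\Theta_0}P_\theta(T_n\ge t).
\]
It satisfies $P_\theta(p_n\le u)\le u$ for all $\theta\in\Theta_0$ and
$u\in[0,1]$ \citep[Theorem~8.3.27]{CB2002}. Such a $p$-value may have an atom at
one, so from here on we do use the convention $B_L(p)=1$ for $p\ge1/e$.

\begin{theorem}\label{thm:general}
Fix $q\ge1$, and let $n^*$ be a nonrandom sequence tending to infinity with $n$.
Suppose that
\begin{enumerate}
\item[(a)] for some $M<\infty$ and all large $n$,
$\sup_{\theta\in\Theta_0}E_\theta|T_n|^q\le M$;
\item[(b)] under each distribution in the alternative,
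$T_n\log(n^*)/n^*\to+\infty$ in probability.
\end{enumerate}
Then the ARLB is large sample consistent.
\end{theorem}

\begin{proof}\leavevmode
\begin{enumerate}
\item \emph{The null is true.} Both $B_L$ and $G$ are nonnegative and
nondecreasing in $p$, so the same holds for $O_L$. Fix $W>0$ and $u\in(0,1)$. For
large $n$, \eqref{eq:grow} gives $O_L(u,n^*)>W$, and then
\[
P_\theta\bigl(O_L(p_n,n^*)\le W\bigr)\le P_\theta(p_n\le u)\le u .
\]
Since $u$ is arbitrary, the left side tends to zero.

\item \emph{The alternative is true.} By (b), $T_n>0$ with probability tending to
one. On that event, (a) and Markov's inequality give $p_n\le M/T_n^q$ for large
$n$. By \eqref{eq:key},
\[
O_L(p_n,n^*)\le2K_q\sqrt M\left(\frac{n^*}{T_n\log n^*}\right)^{q/2},
\]
which tends to zero in probability by (b).\qedhere
\end{enumerate}
\end{proof}

Section~\ref{sec:ex} verifies (a) and (b), with $n^*=n$, in all four examples.
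The ARLB is therefore large sample consistent in each of them, under the design
assumption of Section~\ref{sec:lm} in the last one.

\begin{remark}
Often $p_n$ is read from the chi-square table with $q$ degrees of freedom,
because $T_n$ converges in law to that distribution under the null. In that case
(b) alone suffices. In part~1 we have $P_\theta(p_n\le u)\to u$, and in part~2 we
take $M$ to be the $q$th moment of the chi-square distribution.
\end{remark}

\section{Final Comments}

The consistency of the ARLB for a Normal mean depends on three facts: the
$p$-value is uniform under the null, the standardized mean has variance one, and
the sample mean converges. The shape of the Normal tail plays no part. This is
why the same proof yields Theorem~\ref{thm:general}, which gives a precise form
to the wider consistency conjectured by \citet{PP2017}.

Those authors also ask whether $B_L$ remains a lower bound for Bayes factors
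when the $p$-value is conservative. That is a different question, taken up by
\citet{VPP2022}, and the results above do not depend on its answer.

\begin{thebibliography}{99}

\bibitem[Bahadur(1960)]{Bahadur1960}
Bahadur, R.~R. (1960). ``Stochastic Comparison of Tests.''
\emph{Annals of Mathematical Statistics}, 31(2): 276--295.

\bibitem[Casella and Berger(2002)]{CB2002}
Casella, G. and Berger, R.~L. (2002). \emph{Statistical Inference}.
Duxbury, 2nd edition.

\bibitem[Hung et~al.(1997)]{Hung1997}
Hung, H.~M.~J., O'Neill, R.~T., Bauer, P., and K\"ohne, K. (1997).
``The Behavior of the P-Value When the Alternative Hypothesis is True.''
\emph{Biometrics}, 53(1): 11--22.

\bibitem[Jeffreys(1961)]{Jeffreys1961}
Jeffreys, H. (1961). \emph{Theory of Probability}. Oxford University Press,
3rd edition. The epigraph, from pp.~432--433, is given as quoted by F.~Aust,
S.~Pawel and E.-J.~Wagenmakers, ``Extracting Bayesian Evidence from Frequentist
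$p$-Values,'' arXiv:2607.12132.

\bibitem[P\'erez and Pericchi(2014)]{PP2014}
P\'erez, M.~E. and Pericchi, L.~R. (2014). ``Changing Statistical Significance
with the Amount of Information: The Adaptive $\alpha$ Significance Level.''
\emph{Statistics and Probability Letters}, 85: 20--24.

\bibitem[Pericchi and P\'erez(2017)]{PP2017}
Pericchi, L.~R. and P\'erez, M.~E. (2017). ``Converting P-Values in Adaptive
Robust Lower Bounds of Posterior Probabilities to increase the reproducible
Scientific `Findings'.'' arXiv:1711.06219.

\bibitem[Sellke et~al.(2001)]{SBB2001}
Sellke, T., Bayarri, M.~J., and Berger, J.~O. (2001). ``Calibration of $p$ Values
for Testing Precise Null Hypotheses.'' \emph{The American Statistician},
55(1): 62--71.

\bibitem[V\'elez et~al.(2022)]{VPP2022}
V\'elez, D., P\'erez, M.~E., and Pericchi, L.~R. (2022). ``From $p$-Values to
Posterior Probabilities of Hypothesis.'' arXiv:2202.06864.

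\bibitem[Velidi et~al.(2025)]{Velidi2025}
Velidi, P., Wei, Z., Kalaria, S.~N., Liu, Y., Laumont, C.~M., Nelson, B.~H., and
Nathoo, F.~S. (2025). ``Generalized Jeffreys's approximate objective Bayes
factor: Model-selection consistency, finite-sample accuracy, and statistical
evidence in 71,126 clinical trial findings.'' arXiv:2510.10358.

\bibitem[Vovk(1993)]{Vovk1993}
Vovk, V.~G. (1993). ``A Logic of Probability, with Application to the Foundations
of Statistics.'' \emph{Journal of the Royal Statistical Society, Series B},
55: 317--351.

\end{thebibliography}

\begin{appendices}
\section{The limit along the adaptive level}\label{app}

We prove Theorem~\ref{thm:stab}. Write $a=\alpha_{n^*}(q)$, $g=g_q(\alpha,n^*)$
and $y=[\chi^2_\alpha(q)+q\log n^*]/2$, so that $y\to\infty$ and
\[
a=\frac{C_\alpha\,y^{q/2-1}}{(n^*)^{q/2}\,\Gamma(q/2)},\qquad
g=\frac{(n^*)^{q/2}\,\Gamma(q/2)}{e\,y^{q/2}} .
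\]
Multiplying gives $e\,a\,g=C_\alpha/y$, and taking logarithms gives
$-\log a=y+O(\log y)$. In particular $a<1/e$ for large $n^*$, and then
\[
B_L(a)\,g=C_\alpha\,\frac{-\log a}{y}\longrightarrow C_\alpha .
\]
\end{appendices}
\end{document}
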